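# Classifying the Queries That Late-Interaction Retrieval Models Can Evaluate

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaxSim similarity used in late-interaction retrieval can evaluate any sum of weighted OR-clauses exactly, over an unbounded vocabulary, with $k+1$ vectors for a document of $k$ terms. We ask what else it can evaluate, and what additional document vectors buy. We answer this for every scoring rule determined by which of $m$ query terms a document contains, and for arbitrary contextual encoders whose size does not grow with the vocabulary.

With the dimension and the number of query vectors fixed, a monotone rule requires $\Theta(k^w)$ document vectors. Here $w$ is the least integer for which the rule is a constant plus a non-negative combination of monotone DNFs with at most $w$ variables per conjunction. Non-monotone rules cannot be evaluated at any size. In particular, sums of ORs are all that can be computed with $o(k^2)$ vectors. For embeddings of subexponential norm, we also determine the optimal approximation error and ranking gap exactly. For example, a conjunction of $h$ disjoint OR-clauses has optimal gap $r/h$ for every budget between a constant times $k^r$ and $o(k^{r+1})$. Signed MaxSim evaluates every rule with $k+1$ document vectors, which separates it from MaxSim by an arbitrarily large polynomial on queries that contain no negation.

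## 1 Introduction

Neural retrievers encode queries and documents separately and then compare the encodings. Single-vector models compare them by an inner product. Late-interaction models such as ColBERT [1] keep several vectors on each side and use the following score.

**Definition 1.1 (MaxSim Similarity).** The MaxSim similarity of query vectors $u_1,\dots,u_K\in\mathbb R^M$ and document vectors $t_1,\dots,t_L\in\mathbb R^M$ is
$$\sum_{a=1}^K\max_{1\le b\le L}\langle u_a,t_b\rangle .$$

Killingback, Ingale, Zamani and Musco [2] showed that this score can handle an infinite vocabulary in a fixed dimension. Using one vector per document term and one extra vector, they compute any sum of weighted ORs exactly. For an AND of ORs they obtain something weaker: the score counts satisfied clauses, which orders the documents correctly but does not return the truth value.

It is natural to ask whether this difference between OR and AND comes from their construction or from MaxSim. Their document vectors each depend on a single term, whereas a contextual encoder may compute every vector from the whole document. It may also use more vectors, and the contributions of different query vectors may cancel. We show that the difference comes from MaxSim, and we determine its size. Throughout, guarantees are worst-case and representation sizes are independent of the vocabulary, as in [2]. We have three main findings.

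**1. Every Monotone Rule Costs an Integer Power of the Document Length.** We assign each scoring rule a *width* $w$, computable by linear programming. For a fixed, sufficiently large number of query vectors, exact evaluation in dimension $M$ requires $\Theta((k/M)^w)$ document vectors. Up to an additive constant, the rules of width one are the sums of weighted ORs. The OR theorem of [2] therefore has a converse, even for contextual encoders. Table 1 gives examples.

**2. The Optimal Error and Ranking Gap Form a Staircase.** Suppose that vector norms are subexponential in the vocabulary size. Then raising the budget from order $k^r$ to $o(k^{r+1})$ improves neither the best error nor the best gap between relevant and irrelevant scores. Clause counting separates a conjunction of $h$ disjoint clauses by a $1/h$ fraction of the score range, and this is optimal until the budget is quadratic. For an OR of $h$ disjoint two-term conjunctions, the optimal gap is exactly $2^{-h}$ until the budget is quadratic, at which point it becomes $1$.

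**3. Signs Help on Queries Without Negation.** Signed MaxSim was introduced in [2] to express negative weights. It evaluates every rule with $k+1$ document vectors. Given the same number of query vectors, standard MaxSim needs $\Theta(k^m)$ for a plain conjunction of $m$ terms.

| Rule, evaluated exactly | MaxSim | Signed MaxSim |
|---|---|---|
| Sum of weighted ORs | $\Theta(k)$ | $\le k+1$ |
| Number of matches, capped at two ($m\ge3$) | $\Theta(k^2)$ | $\le k+1$ |
| At least $p$ of the $m$ terms | $\Theta(k^p)$ | $\le k+1$ |
| AND of $h$ disjoint OR-clauses | $\Theta(k^h)$ | $\le k+1$ |
| Any non-monotone rule | impossible | $\le k+1$ |

*Table 1: Vectors per document, with the dimension and the number of query vectors fixed at sufficiently large constants.*

Section 2 reviews earlier work. Section 3 treats exact evaluation, and Section 4 treats approximation and ranking. All of our lower bounds follow from one structure theorem, which is stated in Section 3 and proved in Section 5.

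## 2 Related Work

### 2.1 Theoretical Properties of Retrieval Models

Recent lower bounds mostly concern single-vector models. Weller et al. [4] bound the relevance patterns available in a given dimension. MUVERA [3] approximates MaxSim by an inner product. Jayaram [5], and then Jayaram, Lin, Mirrokni and Woodruff [6], prove dimension lower bounds for such approximations. Agarwal et al. [7] give an exponential separation for ranking, using AND-of-OR queries that MaxSim ranks by counting clauses. In these separations MaxSim is the stronger model, and its own limits are not at issue.

The closest work is [2]. Its lower bound for MaxSim concerns signed inner products and allows one input-dependent vector per non-zero coordinate. Our bounds allow any fixed numbers of vectors, apply to monotone rules, and tolerate constant error. Our constructions extend the polynomial embeddings of [2].

For a *fixed* collection of token vectors, MaxSim is a monotone submodular function of the subset retained (see, for example, [8]). This observation does not constrain a contextual encoder, which may move every vector when one term changes.

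### 2.2 Combinatorial and Geometric Tools

Non-negative combinations of ORs are known as coverage functions. Chakrabarty and Huang [9] characterize them through the expansion that we use in Section 3.4. Extremal and Ramsey arguments have been used to rule out representations by many small convex cones [10, 11, 12], and to prove lower bounds in constant-cost communication [13].

Lemma 5.2 combines the Erdős–Rado selection procedure [15] with an idea from Edwards and Varadarajan's coresets for covering by slabs [14]: points of bounded range have only logarithmically many scales under successive projections. Lemma 5.3 follows the averaging proof of Erdős's box theorem [16]. We prove both lemmas in the form needed here.

## 3 Exact Query Evaluation with MaxSim Similarity

### 3.1 Formalism for Query Templates

Terms are represented by keys in $[n]=\{1,\dots,n\}$. A **query** is a tuple $s=(s_1,\dots,s_m)$ of distinct keys. A **document** is a set $D$ of at most $k$ keys, where $k\ge m$. Logarithms are to base two.

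**Definition 3.1 (Template).** The **match pattern** of $s$ and $D$ is $A(s,D)=\{i\in[m]:s_i\in D\}$. A **template** is a function $f:2^{[m]}\to\mathbb R$, and it prescribes the score $f(A(s,D))$.

**Definition 3.2 (Encoding and Scheme).** An **encoding** of size $(K,L,M)$ assigns vectors $u_1(s),\dots,u_K(s)\in\mathbb R^M$ to each query and $t_1(D),\dots,t_L(D)\in\mathbb R^M$ to each document. Both assignments are arbitrary. We write $S(s,D)$ for the resulting MaxSim score.

A **scheme** consists of one encoding for each $n$, all of the same size. It is **exact** for $f$ if $S(s,D)=f(A(s,D))$ always holds.

An encoding over an infinite vocabulary restricts to a scheme. Representations with fewer vectors are included, since we can pad queries with zero vectors and documents with repeated vectors.

The next definition generalizes the Weighted Max-OR of [2].

**Definition 3.3 (Max-AND and Width).** For $0\le r\le m$, an **$r$-Max-AND** is a template
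$$v(A)=\max_{J\subseteq A,\ |J|\le r}\lambda_J$$
with real weights $\lambda_J$, where $J=\emptyset$ is included. Let $\mathcal C_r$ be the set of finite sums of $r$-Max-ANDs. The **width** of $f$ is the least $r$ with $f\in\mathcal C_r$, or $\infty$ if there is none.

Thus $\mathcal C_0$ consists of the constants, and $\mathcal C_1$ consists of constants plus sums of Weighted Max-ORs with unit document weights. Taking $\lambda_J=f(J)$ shows that $\mathcal C_m$ is the set of all monotone (non-decreasing) templates. A *monotone $r$-DNF* is an OR of conjunctions, each of at most $r$ conditions of the form $i\in A$.

**Lemma 3.1 (The Cone $\mathcal C_r$).** The set $\mathcal C_r$ is the convex cone generated by the constants $\pm1$ and the monotone $r$-DNFs. It is closed, and each of its elements is a sum of at most $2^m$ $r$-Max-ANDs. Every $g\in\mathcal C_r$ and $P\subseteq[m]$ satisfy
$$\sum_{i\in P}\bigl(g(P)-g(P\setminus\{i\})\bigr)\le r\bigl(g(P)-g(\emptyset)\bigr).\tag{1}$$

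*Proof.* A non-negative multiple of a generator is an $r$-Max-AND. Conversely, if an $r$-Max-AND $v$ takes the values $\xi_0<\dots<\xi_p$, then
$$v=\xi_0+\sum_{j=1}^p(\xi_j-\xi_{j-1})\mathbf 1[v\ge\xi_j],$$
and each indicator is a monotone $r$-DNF. A finitely generated cone is closed, and Carathéodory's theorem in $\mathbb R^{2^m}$ bounds the number of summands.

It suffices to check (1) for one $r$-Max-AND. Let $J$ attain its maximum at $P$. The terms with $i\notin J$ vanish, and each of the at most $r$ others is at most $g(P)-g(\emptyset)$. ∎

In particular, the width of a non-constant monotone Boolean template is the size of its largest minimal satisfying set $P$. Its DNF gives the upper bound, and (1) applied to $P$ gives the lower bound.

### 3.2 The Cost of a Template

We now state the main result on exact evaluation.

**Theorem 3.1 (Exact Cost).** Let $f$ be a non-constant template of width $w$.

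1. If $w=\infty$, no scheme of any size is exact for $f$.
2. If $w<\infty$, every exact scheme satisfies
$$L\cdot\min(K,L)\ \ge\ \left(\frac{\lfloor k/m\rfloor}{2mM}\right)^{w}.$$
3. If $w<\infty$, then for each integer $\ell\ge1$ there is an exact scheme with $K=2^m$, $L=2^m\lceil k/\ell\rceil^w$ and $M=2^m+m(2\ell+1)$.

Consequently, for fixed $m$, fixed $K\ge2^m$ and $2^m+3m\le M\le k$, the least possible $L$ for a monotone $f$ is $\Theta((k/M)^w)$.

For the upper bound, each document vector tests a few query keys against a few blocks of the document.

**Lemma 3.2 (Block Polynomial Construction).** For every $g\in\mathcal C_r$ and $\ell\ge1$ there is an exact scheme of size
$$\bigl(2^m,\ 2^m\lceil k/\ell\rceil^r,\ 2^m+m(2\ell+1)\bigr)$$
whose vectors have norm polynomial in $n$. Its document vectors do not depend on $g$.

*Proof.* Write $g=\sum_{a=1}^{2^m}v_a$, where $v_a$ is an $r$-Max-AND with weights $\lambda_{a,J}$. Let $C>0$ exceed all differences between weights, and let $\phi(x)=(1,x,\dots,x^{2\ell})$. Set
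$$u_a(s)=\bigl((\lambda_{a,J})_{|J|\le r},\ C\phi(s_1),\dots,C\phi(s_m)\bigr).$$

Split $D$ into at most $\lceil k/\ell\rceil$ blocks of at most $\ell$ keys. For a block $B$, put $p_B(x)=\prod_{y\in B}(x-y)^2$. Create one document vector for each $J$ with $|J|\le r$ and each choice of blocks $(B_i)_{i\in J}$. Its first part is the standard basis vector indexed by $J$. The part facing $\phi(s_i)$ holds the coefficients of $-p_{B_i}$ if $i\in J$, and is zero otherwise. Its inner product with $u_a(s)$ is
$$\lambda_{a,J}-C\sum_{i\in J}p_{B_i}(s_i).$$
This equals $\lambda_{a,J}$ if $s_i\in B_i$ for all $i\in J$. Otherwise it is at most $\lambda_{a,J}-C<\lambda_{a,\emptyset}$. The maximum is therefore $v_a(A(s,D))$. ∎

The lower bound says that every encoding, however it uses context, behaves like this construction on some query.

**Definition 3.4 (Limited Size).** A size $(K,L,M)$ is **$r$-limited** if $r=m$ or
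$$L\cdot\min(K,L)<\left(\frac{\lfloor k/m\rfloor}{2mM}\right)^{r+1}.$$

**Theorem 3.2 (Structure of MaxSim Scores).** Fix $m$, $k$, an $r$-limited size $(K,L,M)$ and $\varepsilon>0$. There is a constant $c$ with the following property. Take an encoding of this size over $[n]$, with all scores in $[-1,1]$, that satisfies at least one of these conditions:

- **(E)** the score depends only on the match pattern, and $n\ge c$;
- **(N)** all vectors have norm at most $R$, where $R\ge4$ and $n\ge(\log R)^c$.

Then there are a template $g\in\mathcal C_r$, a query $s$, and documents $D_A$ for $A\subseteq[m]$, such that $A(s,D_A)=A$ and $|S(s,D_A)-g(A)|\le\varepsilon$ for every $A$.

We prove this in Section 5.

*Proof of Theorem 3.1.* Part 3 is Lemma 3.2. Suppose that an exact scheme has $r$-limited size. After scaling the query vectors, we may assume $|f|\le1$. By Theorem 3.2 under (E), $f$ is within every $\varepsilon>0$ of the closed cone $\mathcal C_r$, so $f\in\mathcal C_r$. Taking $r=m$ proves part 1, and taking $r=w-1$ proves part 2. ∎

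### 3.3 Trading Query Vectors for Document Vectors

By Theorem 3.1, extra query vectors can reduce the document cost to no less than about its square root. For conjunctions this saving does occur, so the factor $\min(K,L)$ cannot be removed.

**Theorem 3.3 (Query–Document Tradeoff).** For $1\le j\le m/2$, the conjunction of $m$ keys has an exact scheme with $K=2k^j$, $L=2k^j+k^{m-j}$ and $M=2m+5$.

*Proof.* List the document as $y_1,\dots,y_k$, padding with the non-key $0$. For $\alpha\in[k]^j$ and $\beta\in[k]^{m-j}$, let
$$P_\alpha=\sum_{i\le j}(s_i-y_{\alpha_i})^2,\qquad Q_\beta=\sum_{i\le m-j}(s_{j+i}-y_{\beta_i})^2.$$
These are non-negative integers, and at most one $P_\alpha$ vanishes. The conjunction therefore equals
$$\sum_\alpha\Bigl[\max\bigl(P_\alpha,\ \max_\beta(1-Q_\beta)\bigr)-P_\alpha\Bigr].\tag{2}$$

Each of $\pm P_\alpha$ and $1-Q_\beta$ is the inner product of $\psi=(1,s_1,s_1^2,\dots,s_m,s_m^2)$ with a coefficient vector that depends on $D$. Choose $C=C(D)$ larger than twice the norm of each coefficient vector. Number the polynomials $\pm P_\alpha$ from $1$ to $K$. Put $\chi_a=1$ if the $a$-th carries a minus sign, and $\chi_a=0$ otherwise.

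The $a$-th query vector is $\psi$ followed by $\|\psi\|(1,a,a^2,\chi_a)$. On the document side, append $-C(b^2,-2b,1,0)$ to the coefficients of the $b$-th polynomial, and append $-C(0,0,0,1)$ to those of each $1-Q_\beta$. The extra coordinates subtract $C\|\psi\|(a-b)^2$ or $C\|\psi\|\chi_a$. By the choice of $C$, a vector with a non-zero penalty never attains the maximum. Hence the score is (2). ∎

### 3.4 Signed MaxSim Evaluates Every Template

In Signed MaxSim [2], every vector carries a sign. Each maximum in Definition 1.1 is multiplied by the signs of its query vector and of the maximizing document vector. Let $\mathrm{OR}_T(A)=\mathbf 1[A\cap T\ne\emptyset]$.

**Theorem 3.4 (Signed Evaluation).** Signed MaxSim evaluates every template exactly, over any vocabulary, with at most $2^m$ query vectors and $k+1$ document vectors in $\mathbb R^{2m+2}$.

*Proof.* The functions $1-\mathrm{OR}_T$, for $T\subseteq[m]$, are the multilinear monomials in the variables $\mathbf 1[i\notin A]$. Hence there is a unique expansion
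$$f=f(\emptyset)+\sum_{T\ne\emptyset}c_T\,\mathrm{OR}_T.\tag{3}$$
Use the document vectors $(1;0,\dots,0)$ and $(1;1,y,\dots,y^{2m})$ for $y\in D$, all with sign $+1$.

The query vector $(f(\emptyset);0,\dots,0)$ with sign $+1$ contributes $f(\emptyset)$. For each $c_T\neq0$, add a query vector with sign $\operatorname{sgn}(c_T)$. Its first coordinate is zero, and the others are the coefficients of
$$|c_T|\Bigl(1-\prod_{i\in T}(x-s_i)^2\Bigr).$$
This polynomial equals $|c_T|$ at the keys $s_i$ with $i\in T$, and it is non-positive at all other integers. The vector therefore contributes $c_T\mathrm{OR}_T$. ∎

By uniqueness, $f\in\mathcal C_1$ exactly when all $c_T$ in (3) are non-negative. For $m=3$,
$$\min(|A|,2)=\mathrm{OR}_{\{1,2\}}+\mathrm{OR}_{\{1,3\}}+\mathrm{OR}_{\{2,3\}}-\mathrm{OR}_{\{1,2,3\}}.$$
This rule also equals $\mathbf 1[|A|\ge1]+\mathbf 1[|A|\ge2]$, so its width is two. Restricting to three keys gives the same width for all $m\geq 3$. Thus even a monotone submodular rule can require quadratically many vectors under standard MaxSim.

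## 4 Approximate Evaluation and Ranking

### 4.1 Optimal Error and Optimal Gap

A retriever may need only approximate scores, or only a clear separation between relevant and irrelevant documents. The same cones govern both tasks.

**Definition 4.1 (Error and Gap).** The **error** of a scheme for $f$ is the supremum of $|S(s,D)-f(A(s,D))|$ over all $n$, $s$ and $D$.

Suppose that $f$ is Boolean and non-constant, and that all scores lie in $[0,1]$. The **gap** of the scheme is the infimum of $S(s,D)-S(s,D')$ over all $n,s,D,D'$ with $f(A(s,D))=1$ and $f(A(s,D'))=0$.

A scheme is **subexponential** if its vectors over $[n]$ have norm at most $2^{n^{o(1)}}$.

The norm condition covers the polynomial embeddings of [2]. It also covers unit vectors whose scores are rescaled by any subexponential inverse temperature. Define
$$\Delta_r(f)=\min_{g\in\mathcal C_r}\|f-g\|_\infty,\qquad 
\gamma_r(f)=\max_{g\in\mathcal C_r,\ 0\le g\le1}\Bigl(\min_{f(A)=1}g(A)-\max_{f(A)=0}g(A)\Bigr).$$
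By Lemma 3.1, both are values of finite linear programs.

**Theorem 4.1 (Optimal Error and Gap).** Every subexponential scheme of $r$-limited size has error at least $\Delta_r(f)$ and, where the gap is defined, gap at most $\gamma_r(f)$. Each bound is attained by a subexponential scheme of size $(2^m,\,2^mk^r,\,2^m+3m)$.

*Proof.* Attainment is Lemma 3.2 with $\ell=1$. A subexponential scheme satisfies (N) for all large $n$, whatever the constant $c$.

If the error $e$ is finite, the scores are bounded, and we can scale them down into $[-1,1]$. Applying Theorem 3.2 and scaling back gives, for every $\varepsilon>0$, some $g\in\mathcal C_r$ with $\|f-g\|_\infty\le e+\varepsilon$. Hence $e\ge\Delta_r(f)$.

If the gap is $\gamma$, take $g$ from Theorem 3.2. Then $(g+\varepsilon)/(1+2\varepsilon)$ lies in $\mathcal C_r$ and takes values in $[0,1]$. It shows that $\gamma_r(f)\ge(\gamma-2\varepsilon)/(1+2\varepsilon)$. Let $\varepsilon\to0$. ∎

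### 4.2 Positive CNF and DNF Queries

We solve the linear programs for two standard query forms.

**Theorem 4.2 (CNF and DNF Values).**

1. If $f$ is a conjunction of $h$ disjoint non-empty OR-clauses and $1\le r\le h$, then $\gamma_r(f)=r/h$ and $\Delta_r(f)=\frac12(1-r/h)$.
2. If $f$ is an OR of $h$ disjoint two-key conjunctions, then $\gamma_1(f)=2^{-h}$ and $\gamma_2(f)=1$.

*Proof.* For part 1, let $P$ contain exactly one index from each clause. If $g\in\mathcal C_r$ takes values in $[0,1]$ and has gap $\gamma$, then (1) gives $h\gamma\le r$. We can also write (1) as
$$(h-r)g(P)+rg(\emptyset)\le\sum_{i\in P}g(P\setminus\{i\}).$$
If $\|f-g\|_\infty\le e$, this gives $(h-r)(1-e)-re\le he$, so $e\ge\frac12(1-r/h)$.

For attainment, let $g(A)$ be the fraction of $r$-sets of clauses that $A$ satisfies entirely. This is an average of monotone $r$-DNFs. It equals $1$ when $f(A)=1$, and otherwise lies in $[0,1-r/h]$. So $g$ attains the gap, and $g-\frac12(1-r/h)$ attains the error.

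For part 2, $f\in\mathcal C_2$ gives $\gamma_2(f)=1$. A template $g\in\mathcal C_1$ with values in $[0,1]$ has an expansion (3) with $c_T\ge0$ and $\sum_Tc_T\le1$. Call a set with exactly one index from each pair a *transversal*. A whole pair satisfies $f$, and a transversal does not.

Subtract the mean of $\mathrm{OR}_T$ over the transversals from its mean over the pairs. If $T$ contains a whole pair, the result is at most zero. Otherwise, if $T$ meets $t$ pairs, the result is $t/h-1+2^{-t}$. This is convex in $t\in[0,h]$, and so it is at most $2^{-h}$. Hence $\gamma_1(f)\le2^{-h}$.

The average of $\mathrm{OR}_T$ over all $2^h$ transversals $T$ attains this bound, because $f(A)=1$ exactly when $A$ meets every transversal. ∎

### 4.3 The Role of the Norm Condition

Some norm condition is necessary in Theorem 4.1. Write $x_i=\mathbf 1[s_i\in D]$, so that
$$x_1x_2=x_1+\max(1-x_1,\,x_2)-1.$$
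Each $x_i$ is the maximum of $0$ and the numbers $1-(s_i-y)^2$ for $y\in D$. For $\Lambda>2$, the value $1-x_1$ is within $2/\Lambda$ of the maximum of $0$ and the numbers $1-\Lambda^{p-s_1}-\Lambda^{s_1-q}$, where $p<q$ range over consecutive elements of $D\cup\{0,n+1\}$.

All these expressions are linear in a constant number of features of $s$. Put the two maxima in separate coordinate blocks, and use one shared coordinate for the constant. This approximates $x_1x_2$ arbitrarily well with $O(k)$ document vectors, at the price of norms $\Lambda^{\Theta(n)}$. By Theorem 3.1, no choice of norms makes the error zero at this size once $k$ is large.

## 5 The Conjunction Bottleneck of Standard MaxSim

This section proves Theorem 3.2. The main obstacle is cancellation: the individual maxima may be huge and non-monotone even though their sum is bounded. We first find keys on which a linear functional that is bounded at several queries hardly changes afterwards. This lets us subtract a baseline from each maximum, leaving a bounded and nearly monotone remainder. A dimension count then shows that each term in that remainder responds to only $O(mM)$ document keys.

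We use the following standard result.

**Product Ramsey Theorem** [17, Section 5.1]. *For all positive integers $p,q_1,\dots,q_p,N,\chi$ there is $N_0$ with the following property. Let $X_1,\dots,X_p$ have at least $N_0$ elements each, and color the tuples $(Q_1,\dots,Q_p)$, where $Q_i\subseteq X_i$ and $|Q_i|=q_i$, with $\chi$ colors. Then there are $N$-element subsets of the $X_i$ all of whose tuples have the same color.*

### 5.1 Boxes with Regular Lines

Let $X_1,\dots,X_m$ be disjoint sets of $n_0$ keys each, and let $x:X_1\times\dots\times X_m\to\mathbb R^d$ be any map. A **box** of side $N$ is a product $Y=Y_1\times\dots\times Y_m$, where $Y_i$ is a sequence of $N$ distinct keys of $X_i$, not necessarily in numerical order. A **line** in direction $i$ fixes all coordinates except the $i$-th, and it is ordered by $Y_i$. Spans and linear functionals refer to the vectors $x(s)$.

The first lemma handles condition (E).

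**Lemma 5.1 (Spanning Boxes).** Fix $m,d,N$ and $\eta>0$. If $n_0$ is large enough in terms of these, there are boxes $Y\subseteq Y^+$, with $Y$ of side $N$, such that:

1. On each line of $Y^+$, the vectors at any $d$ points span the vectors at all points.
2. A linear functional with absolute value at most $1$ on a line of $Y^+$ varies by at most $\eta$ on the part of that line inside $Y$.

*Proof.* For each direction and each $q\le d+1$, color the $q$-subsets of lines by their rank. Repeated use of the Product Ramsey Theorem gives a box $Y^+$, of side as large as we wish, in which this rank depends only on the direction and on $q$. In a given direction the ranks satisfy $0=\rho_0\le\rho_1\le\dots\le\rho_{d+1}\le d$. Hence $\rho_q=\rho_{q+1}$ for some $q\le d$, and any $q$ points span their line. This proves part 1.

On each line of $Y^+$, choose among its vectors a basis of their span with maximum volume. By Cramer's rule, every vector on the line has coordinates in $[-1,1]$ in this basis. Color each point by its coordinates on all $m$ lines through it, rounded down to multiples of $\eta/d$. The number of colors does not depend on the side of $Y^+$, so we may take $Y$ monochromatic. Two points on a line of $Y$ then differ by at most $\eta/d$ in each of at most $d$ coordinates. This proves part 2. ∎

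For condition (N) we need a quantitative substitute for spanning. Fix $\eta\in(0,1]$ and $\Theta\ge4$.

**Definition 5.1 (Settled Sequence).** A sequence $x_1,\dots,x_N\in\mathbb R^d$ is **settled** if, for every $\theta\in\mathbb R^d$ with $\|\theta\|\le\Theta$ and all $j_1<\dots<j_d\le j$,
$$\max_{q\le d}|\langle\theta,x_{j_q}\rangle|\le3\quad\Longrightarrow\quad|\langle\theta,x_j-x_{j_d}\rangle|\le\eta .$$

Subsequences of a settled sequence are settled. In the next two lemmas, implied constants may depend on the fixed parameters but not on $\Theta$.

**Lemma 5.2 (Settled Sequences).** Fix $d,N,p,\eta$. There is an integer $P\le(\log\Theta)^{O(1)}$ with the following property. Given $p$ maps from a $P$-element set to the ball of radius $\Theta$ in $\mathbb R^d$, some sequence of $N$ distinct elements has a settled image under every map.

*Proof.* Put $\delta=\eta/(8\cdot3^d)$ and $\tau=\eta/(4d\Theta)$. Partition the ball into $\Gamma=O(\log\Theta)$ cells so that any $z,z'$ in one cell satisfy $\|z'-z\|\le\delta\|z\|+\tau$. To do so, take the ball of radius $\tau/2$ as one cell, and cut each dyadic shell $\rho<\|z\|\le2\rho$ outside it into $O(1)$ cells of diameter at most $\delta\rho$.

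Choose elements $y_1,\dots,y_N$ greedily. At step $j$, for each map $x$ and each $I\subseteq[j-1]$, let $\Pi_I$ be the projection onto the orthogonal complement of $\operatorname{span}\{x(y_i):i\in I\}$. Color each remaining element $y$ by the cells of all the vectors $\Pi_Ix(y)$. There are at most $\chi=\Gamma^{p2^N}$ colors. Keep only a largest color class, and remove one of its elements to serve as $y_j$. Starting with $P=(2\chi)^N$ elements allows $N$ steps. The image $x_1,\dots,x_N$ under any one map satisfies
$$\|\Pi_I(x_{j'}-x_j)\|\le\delta\|\Pi_Ix_j\|+\tau\qquad\text{for } I\subseteq[j-1],\ j\le j'.\tag{4}$$

We check that (4) makes the sequence settled. Take $\theta$ and $j_1<\dots<j_d\le j$ satisfying the hypothesis of Definition 5.1, and put $z_q=x_{j_q}$. Let $e\le d$ be maximal with $z_1,\dots,z_e$ linearly independent. Let $o_1,\dots,o_e$ be their Gram–Schmidt orthonormalization, and put
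$$\rho_q=\langle o_q,z_q\rangle>0,\qquad\mu_q=\rho_q|\langle\theta,o_q\rangle|.$$
Applying (4) with $I=\{j_1,\dots,j_{q-1}\}$ gives, for $q\le e$ and $j'\ge j_q$,
$$|\langle o_q,x_{j'}-z_q\rangle|\le\delta\rho_q+\tau,\qquad\text{and so}\qquad|\langle o_q,x_{j'}\rangle|\le2\rho_q+\tau.\tag{5}$$
Pair $\theta$ with the identity $z_q=\rho_qo_q+\sum_{i<q}\langle o_i,z_q\rangle o_i$. Since $d\tau\Theta\le1$, we get
$$\mu_q\le3+\sum_{i<q}(2\mu_i+\tau\Theta)\le4+2\sum_{i<q}\mu_i .$$
By induction, $\sum_{q\le e}\mu_q\le2(3^e-1)$.

Let $z=x_j-z_d$. Two uses of (5) give $|\langle o_q,z\rangle|\le2(\delta\rho_q+\tau)$ for $q\le e$. If $e<d$, take $I=\{j_1,\dots,j_e\}$. Then $\Pi_Iz_{e+1}=0$, so two uses of (4) show that the remaining component $\Pi_Iz$ has norm at most $2\tau$. If $e=d$, there is no remaining component. In both cases,
$$|\langle\theta,z\rangle|\le2\delta\sum_{q\le e}\mu_q+2d\tau\Theta\le\eta. \qquad ∎$$

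**Lemma 5.3 (Settled Boxes).** Fix $m,d,N,\eta$. There is a constant $c'$ such that, if $\|x(s)\|\le\Theta$ for all $s$ and $n_0\ge(\log\Theta)^{c'}$, then some box of side $N$ has all its lines settled.

*Proof.* For $i=0,\dots,m$ we construct sequences $Y_1,\dots,Y_i$ and a set $Z_i\subseteq X_{i+1}\times\dots\times X_m$ of density at least $(\log\Theta)^{-O(1)}$. For every $z\in Z_i$, all lines of $Y_1\times\dots\times Y_i\times\{z\}$ in the first $i$ directions will be settled. For $i=0$, take the whole product. For $i=m$ the product consists of the empty tuple, so positive density proves the lemma.

Suppose that $Z_{i-1}$ has density $\rho$. For $z\in X_{i+1}\times\dots\times X_m$, let $F_z=\{y:(y,z)\in Z_{i-1}\}$. At least a $\rho/2$ fraction of the $z$ satisfy $|F_z|\ge\rho n_0/2$. Call a sequence $Y_i$ of $N$ distinct keys *good for $z$* if it lies in $F_z$ and all $N^{i-1}$ lines of $Y_1\times\dots\times Y_i\times\{z\}$ in direction $i$ are settled.

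Take $P$ from Lemma 5.2 with $p=N^{i-1}$, and choose $c'$ large enough that $\rho n_0/2\ge P$. Suppose that $|F_z|\ge\rho n_0/2$. Every $P$-subset of $F_z$ contains a good sequence, while a given sequence lies in at most a $(P/|F_z|)^N$ fraction of these subsets. So at least $(\rho n_0/(2P))^N$ sequences are good for $z$.

There are at most $n_0^N$ sequences in all. By averaging, one sequence $Y_i$ is good for at least a $(\rho/2)(\rho/(2P))^N$ fraction of all $z$. Let $Z_i$ be the set of those $z$. ∎

### 5.2 Recovering the Max-AND Structure

We now prove the structure theorem.

*Proof of Theorem 3.2.* Put
$$\kappa=\lfloor k/m\rfloor,\qquad d=KM+1,\qquad \eta=\frac{\min(\varepsilon,1)}{(m+1)(K+1)},$$
and let $x(s)=(1,u_1(s),\dots,u_K(s))\in\mathbb R^d$. Choose disjoint sets $X_1,\dots,X_m$ of $\lfloor n/m\rfloor$ keys. Let $N$ be a constant large enough for Step 1.

Under (E), take $Y\subseteq Y^+$ from Lemma 5.1, with $\eta/(2K)$ in place of $\eta$. Under (N), take $Y$ from Lemma 5.3 with $\Theta=2KR$. This $\Theta$ bounds the norm of $x(s)$ and of every functional to which we apply Definition 5.1. Both choices are possible when $c$ is large enough.

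For real $\xi$, let $[\![\xi]\!]$ be the result of clipping $\xi$ to $[-3,3]$ and rounding down to a multiple of $\eta$. This map is non-decreasing, and $\xi'\ge\xi-\eta$ implies $[\![\xi']\!]\ge[\![\xi]\!]-\eta$.

**Step 1: Making the encoding homogeneous.** Cut each $Y_i$ into $\kappa+1$ consecutive pieces of equal length, called the **slots** $(i,0),\dots,(i,\kappa)$. A slot $(i,j)$ is **active** if $j\ge1$.

A **configuration** picks two keys from every slot, an *early* key and a *late* key in the order of $Y_i$. Its document $D$ consists of the late keys of the active slots, so $|D|=m\kappa\le k$. A **position** specifies, for each $i$, a slot $(i,j)$ and a role, early or late. A configuration and a position together determine a query. The *base position* takes the early role in every slot $(i,0)$.

Given a configuration, let $\beta_a$ be the least $b$ maximizing $\langle u_a(s),t_b(D)\rangle$ when $s$ is at the base position. For any query $s$, define the baseline and the excesses by
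$$B(s,D)=\sum_a\langle u_a(s),t_{\beta_a}(D)\rangle,\qquad e_{a,b}(s,D)=\langle u_a(s),\,t_b(D)-t_{\beta_a}(D)\rangle,$$
and put $e_a=\max_be_{a,b}$. Then
$$S=B+\sum_ae_a,\qquad e_a\ge0.\tag{6}$$
For fixed $D$, both $B$ and $e_{a,b}$ are linear functionals of $x(s)$.

Color each configuration by a table that records three things at every position: the least maximizing $b$ for each $a$, the value $[\![S]\!]$, and all the values $[\![e_{a,b}]\!]$. The number of possible tables does not depend on $N$, $n$ or $R$. By the Product Ramsey Theorem, for large enough $N$ we can shrink every slot to $d+1\ge3$ keys so that all configurations have the same table. In particular, they share the indices $\beta_a$. Write $E_{a,b}(\pi)$ for the common value of $[\![e_{a,b}]\!]$ at position $\pi$.

**Step 2: The baseline is nearly constant.** Fix the document $D$ of a configuration. We claim that some $B_0\in[-1,1]$ satisfies
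$$|B(s,D)-B_0|\le m\eta\quad\text{and}\quad0\le e_a(s,D)\le3\tag{7}$$
for every $a$ and every $s\in Y$ whose keys all lie in active slots. The second assertion follows from the first and (6), since $m\eta\le1$.

Let $F_i$ be the first $d$ keys of slot $(i,0)$, and let $F=F_1\times\dots\times F_m$. Each $s\in F$ is at the base position of some configuration with document $D$. Hence $B(s,D)=S(s,D)\in[-1,1]$ on $F$.

*Case (E).* Let $f$ be the template that gives the scores. The function $B(\cdot,D)-f(\emptyset)$ is linear in $x(s)$, because the first coordinate of $x(s)$ is $1$, and it vanishes on $F$. Applying part 1 of Lemma 5.1 in one direction at a time gives
$$B(s,D)=f(\emptyset)\quad\text{for all }s\in Y^+.\tag{8}$$

*Case (N).* Let $s^\circ$ consist of the last keys of $F_1,\dots,F_m$. Consider a query $s\in Y$ with $p$ coordinates in active slots and the rest in the sets $F_i$. Let $\bar s\in F$ be the result of replacing those $p$ coordinates by the ones of $s^\circ$. We show by induction on $p$ that
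$$|B(s,D)-B(\bar s,D)|\le p\eta,$$
which also gives $|B(s,D)|\le2$.

The case $p=0$ is trivial. For $p\ge1$, replace one active coordinate $s_i$ by each key of $F_i$ in turn. The resulting $d$ queries precede $s$ on a settled line, and they satisfy $|B|\le2$ by induction. So $B(s,D)$ is within $\eta$ of the value at the last of them, which has the same $\bar s$. This completes the induction. Taking $p=m$ proves (7) with $B_0=B(s^\circ,D)$.

**Step 3: Each excess responds to few slots.** Fix $b\in[L]$ and $b'\in\{\beta_1,\dots,\beta_K\}$. Call an active slot **relevant to $(b,b')$** if it has a *witness*. A witness consists of an index $a$ with $\beta_a=b'$ and two positions that use this slot, differ only in the role taken there, and have different values of $E_{a,b}$. We claim that at most $(2m-1)M$ slots are relevant to $(b,b')$.

Fix a witness for each relevant slot, and join the slot to the other relevant slots used by that witness. Each slot contributes at most $m-1$ edges, so the graph has average degree at most $2(m-1)$. By Turán's theorem, it has an independent set containing at least a $1/(2m-1)$ fraction of its vertices. Number the slots of this set $1,\dots,p$, and let $a_q$ be the witness index of slot $q$. It suffices to show that $p\le M$.

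For $Q\subseteq[p]$, form a configuration with document $D^Q$ as follows. In slot $q$, pick the first and second keys if $q\in Q$, and the second and third keys otherwise. In all other slots, pick the first and second keys.

Let $s^q$ be the query that uses the second key of slot $q$ and, in its other coordinates, the keys prescribed by the witness. By independence, $s^q$ does not depend on $Q$. It occupies one witness position when $q\in Q$ and the other when $q\notin Q$. Rounding is monotone and there are finitely many $Q$. Hence there is a threshold $\xi_q$ for which
$$\bigl\langle u_{a_q}(s^q),\ t_b(D^Q)-t_{b'}(D^Q)\bigr\rangle-\xi_q$$
is strictly positive in one of these two cases and strictly negative in the other.

Thus the $p$ affine functions $t\mapsto\langle u_{a_q}(s^q),t\rangle-\xi_q$ on $\mathbb R^M$ realize all $2^p$ strict sign patterns. If $p>M$, some non-trivial linear combination of them is constant. That combination is positive at a pattern that agrees with the signs of its coefficients, and negative at the opposite pattern. This contradiction proves the claim.

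**Step 4: Choosing the query slots.** Choose $\sigma_1,\dots,\sigma_m\in[\kappa]$ independently and uniformly. Any given $r+1$ slots are all among the slots $(i,\sigma_i)$ with probability at most $\kappa^{-(r+1)}$. There are at most $L\min(K,L)$ pairs $(b,b')$. By Step 3, the probability that some pair has more than $r$ relevant slots among those chosen is at most
$$L\min(K,L)\,(2mM/\kappa)^{r+1}.$$
If $r<m$, this is less than one because the size is $r$-limited. If $r=m$, the event is impossible. So we can fix $\sigma$ such that every pair has at most $r$ relevant slots among the $(i,\sigma_i)$.

For $A\subseteq[m]$, let $\pi_A$ be the position that uses these slots and takes the late role exactly for $i\in A$. Its match pattern is $A$ in every configuration. Define
$$v_a(A)=\max_bE_{a,b}(\pi_A),$$
which is the value of $[\![e_a]\!]$ at $\pi_A$.

Let $b$ attain this maximum. Let $J$ consist of those $i\in A$ for which $(i,\sigma_i)$ is relevant to $(b,\beta_a)$. Changing the roles in $A\setminus J$ one at a time leaves $E_{a,b}$ unchanged. Hence, for every $a$ and $A$,
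$$v_a(A)\le v_a(J)\quad\text{for some }J\subseteq A\text{ with }|J|\le r.\tag{9}$$

**Step 5: Each excess is nearly monotone.** We claim that
$$v_a(A\cup\{i\})\ge v_a(A)-\eta\qquad\text{for all }a,\ A\text{ and }i\notin A.\tag{10}$$
Take the configuration that picks the last two keys of every slot, and let $D$ be its document. Start from its query at $\pi_A$, and let the $i$-th coordinate run through slot $(i,\sigma_i)$. This gives queries $s^1,\dots,s^{d+1}$, in order along a line.

Each of $s^1,\dots,s^d$ is at position $\pi_A$ in a configuration with document $D$, while $s^{d+1}$ is at position $\pi_{A\cup\{i\}}$. Let $b_a$ be the maximizer recorded at $\pi_A$, and put $\ell_a=e_{a,b_a}(\cdot,D)$. Then $\ell_a(s^q)=e_a(s^q,D)$ for $q\le d$, and $\ell_a(s^{d+1})\le e_a(s^{d+1},D)$. So (10) follows once we show that
$$|\ell_a(s^{d+1})-\ell_a(s^d)|\le\eta.$$

*Case (N).* By (7), $\ell_a(s^q)\in[0,3]$ for $q\le d$. The line is settled, which gives the bound.

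*Case (E).* By (6) and (8), $\sum_a\ell_a=f(A)-f(\emptyset)$ at $s^1,\dots,s^d$. By part 1 of Lemma 5.1, this identity holds on the whole line of $Y^+$, so $\sum_a\ell_a\ge-2$ there. Equations (6) and (8) also give $\ell_a\le e_a\le2$ throughout $Y^+$. Hence $|\ell_a|\le2K$ on that line. Part 2 of Lemma 5.1, which we applied with $\eta/(2K)$, gives the bound.

**Step 6: Assembling the template.** Define the $r$-Max-ANDs
$$\hat v_a(A)=\max_{J\subseteq A,\ |J|\le r}v_a(J).$$
By (9) and (10), $v_a\le\hat v_a\le v_a+m\eta$. Fix any configuration, take its $B_0$ from Step 2, and put
$$g=B_0+\sum_a\hat v_a\in\mathcal C_r.$$
By (6) and (7), the score at $\pi_A$ in this configuration is within $m\eta+K(m+1)\eta$ of $g(A)$. All configurations have the same rounded scores. So in every configuration, the score at $\pi_A$ is within $(m+1)(K+1)\eta\le\varepsilon$ of $g(A)$.

Finally, let $s_i$ be the second key of slot $(i,\sigma_i)$. For each $A$, take a configuration that picks the first and second keys of this slot if $i\in A$, and the second and third keys otherwise. Let $D_A$ be its document. The single query $s$ is at position $\pi_A$ in this configuration, so $s$, $g$ and the documents $D_A$ have the required properties. ∎

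## 6 Conclusion

Over an unbounded vocabulary, with the dimension and the number of query vectors fixed at sufficiently large constants, order $k^r$ document vectors let MaxSim evaluate exactly the templates in $\mathcal C_r$. Contextual encoding adds nothing to this class until the budget reaches order $k^{r+1}$. For subexponential norms, the same cones determine the optimal error and ranking gap. Signed MaxSim avoids the hierarchy because it can subtract one OR from another.

These results are asymptotic. The constant in Theorem 3.2 comes from Ramsey's theorem and is very large, so we make no claim about a particular trained model or vocabulary size.

Three questions remain open. The first is how the costs change when the representation may grow slowly with $n$, or may fail on a small fraction of inputs. The second is the exact tradeoff between $K$ and $L$ for general templates when both grow with $k$. Theorem 3.3 matches our lower bound only for conjunctions, at integer powers of $k$. The third is empirical: whether training with Signed MaxSim improves retrieval on conjunctive queries that contain no negation.
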